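# A Short Proof That Almost Every Transformer Is Insensitive on Almost Every String

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can represent sensitive Boolean functions such as PARITY, but training rarely finds them. Kövér et al. (2026) gave a geometric explanation: almost every transformer has polynomially many sensitivity-zero strings at every sufficiently large length. We give a short, self-contained proof of their theorem. The original argument bounds the largest layer-norm factor over all positions of a string and its Hamming neighbors. We replace it by one induction over the layers, which bounds a moment of the effect of a bit flip. The conclusion is also stronger: at any depth and any width $D\ge 3$, almost every transformer has sensitivity zero on $(1-o(1))2^N$ strings of length $N$. This answers their question about exponential scaling, and the same estimate refutes their conjecture on MAJORITY at these widths.

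## 1 Introduction

A function that a transformer can express need not be one that it can learn. The standard example is PARITY. Layer norm makes it representable at all lengths (Chiang and Cholak, 2022), yet both random and trained transformers favor functions that seldom change when one input bit is flipped (Bhattamishra et al., 2023).

Without layer norm, the reason is well understood. Hahn (2020) showed that a flip moves the activations at all other positions by $O(1/N)$, where $N$ is the input length, and Pasten et al. (2025) proved a related continuity theorem for decoders. Layer norm can amplify this small change when its denominator is close to zero. Hahn and Rofin (2024) showed that such amplification is fragile under random perturbations of the parameters. Building on their work, Kövér et al. (2026, Thm. 4.5) proved that a random transformer of width $D$ and depth $L$ almost surely has at least $N^{(D-1)/(2L)-5}$ sensitivity-zero strings for all large $N$. Zhu and Chiang (2026) subsequently obtained sharp volume estimates for particular tasks in one-layer models without layer norm.

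We give a simpler proof of the theorem of Kövér et al., for which theirs is the only earlier proof we know. The idea is that **Hahn's induction survives layer norm if it is run in an $L^{3/2}$ norm over the parameters**. Each layer multiplies the incoming change by a constant and by one normalizer. The incoming change does not depend on the last bias of that layer, and integrating over this bias replaces the normalizer by a constant. The effect of a flip therefore has a $3/2$-th moment of order $N^{-3/2}$, which is summable.

| | Kövér et al. (2026) | This paper |
|---|---|---|
| Normalizers controlled | all at once, on a string and its neighbors | one at a time, on one string |
| Union bounds | positions, neighbors, layers, strings | none |
| Parameter set | covered by small cubes | enclosed in one cube |
| Imported estimate | influence recursion of Hahn and Rofin | none |
| Width needed by the proof | $D>2L+1$ | $D\ge3$ |
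| Sensitivity-zero strings | at least $N^{(D-1)/(2L)-5}$ | $(1-o(1))2^N$ |

*Table 1: The two proofs and their conclusions.*

Several ingredients come from earlier work, and we reprove each of them. The induction that separates the flipped position from the others is due to Hahn (2020), and Hahn and Rofin (2024) carried the normalizers through it. Conditioning on everything except the last bias, and summing over lengths, are steps of Kövér et al. Our Lem. 3.2 is a moment form of their small-variance estimate. Our inequality for layer norm is a form of the classical bound on normalized vectors of Massera and Schäffer (1958). What we add is the moment induction that combines them.

## 2 Preliminaries

We use the model of Kövér et al. We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Boolean Functions

For $\mathbf x\in\{0,1\}^N$, let $\mathbf x^{\oplus i}$ be $\mathbf x$ with bit $i$ flipped. The **sensitivity** of $f:\{0,1\}^N\to\{0,1\}$ on $\mathbf x$ is the number of $i\in[N]$ with $f(\mathbf x)\ne f(\mathbf x^{\oplus i})$. The function FIRST returns $x_1$, and MAJORITY tests whether more than half of the bits are ones.

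### 2.2 Transformers

Append $x_{N+1}=\mathrm{EOS}$ to the input, and set
$$\boldsymbol y_n^0=\boldsymbol e(x_n)+\boldsymbol p(n)\in\mathbb R^D,\qquad n\in[N+1].$$
The symbol representations $\boldsymbol e$ and positional encodings $\boldsymbol p$ are fixed and bounded. Kövér et al. also rely on boundedness, in their Apps. A and B.

Let $\boldsymbol P$ be the orthogonal projection onto the space $U=\boldsymbol 1^\perp$ of mean-zero vectors. For a fixed $\epsilon\ge0$, **layer norm** is given by
$$z(\boldsymbol v)=\Big(\tfrac1D\|\boldsymbol P\boldsymbol v\|^2+\epsilon\Big)^{-1/2},\qquad \mathrm{LN}(\boldsymbol v)=z(\boldsymbol v)\,\boldsymbol P\boldsymbol v .$$
If $\epsilon=0$ and $\boldsymbol P\boldsymbol v=\boldsymbol 0$, we put $z(\boldsymbol v)=\infty$ and $\mathrm{LN}(\boldsymbol v)=\boldsymbol 0$. This case will have probability zero. In every case $\|\mathrm{LN}(\boldsymbol v)\|\le\sqrt D$.

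Layer $\ell\in[L]$ has $H$ heads and computes
$$\boldsymbol c_n^{\ell h}=\frac{\sum_{m=1}^{N+1}\exp(a^{\ell h}_{nm})\,\boldsymbol V^{\ell h}\boldsymbol y_m^{\ell-1}}{\sum_{m=1}^{N+1}\exp(a^{\ell h}_{nm})},\qquad a^{\ell h}_{nm}=(\boldsymbol K^{\ell h}\boldsymbol y_m^{\ell-1})^\top\boldsymbol Q^{\ell h}\boldsymbol y_n^{\ell-1},\tag{1}$$
$$\boldsymbol d_n^\ell=\boldsymbol y_n^{\ell-1}+\boldsymbol W_2^\ell\,\mathrm{ReLU}\Big(\boldsymbol W_1^\ell\sum_{h=1}^H\boldsymbol c_n^{\ell h}+\boldsymbol\phi_1^\ell\Big)+\boldsymbol\phi_2^\ell,\qquad \boldsymbol y_n^\ell=\mathrm{LN}(\boldsymbol d_n^\ell).\tag{2}$$
We call $z_n^\ell=z(\boldsymbol d_n^\ell)$ a **normalizer**. The output is $T(\mathbf x)=\boldsymbol w^\top\boldsymbol y_{N+1}^L(\mathbf x)+\omega$.

### 2.3 Language Recognition

Given a margin $\xi>0$, the transformer accepts $\mathbf x$ if $T(\mathbf x)\ge\xi$, rejects it if $T(\mathbf x)\le-\xi$, and otherwise leaves it undecided. It **recognizes** $f:\{0,1\}^N\to\{0,1\}$ if it accepts $f^{-1}(1)$ and rejects $f^{-1}(0)$.

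The sensitivity of $T$ on $\mathbf x$ is the number of flips that reverse its decision. When all strings are decided, which is the case in which Kövér et al. (§2.3) define it, this is the sensitivity of the recognized function. We work with the **largest influence**
$$\Lambda(\mathbf x)=\max_{i\in[N]}\big|T(\mathbf x)-T(\mathbf x^{\oplus i})\big|.$$
If $\Lambda(\mathbf x)<2\xi$, then $\mathbf x$ has sensitivity zero. The original proof certifies sensitivity zero by this same inequality, and we establish it whether or not the strings are decided.

### 2.4 Parameterization

The vector $\boldsymbol\theta\in\mathbb R^M$ collects the matrices and biases in (1) and (2), together with $\boldsymbol w$ and $\omega$. Kövér et al. draw it uniformly from a compact set $\Theta$ of positive volume whose boundary is null. We prove a statement about Lebesgue-almost every $\boldsymbol\theta\in\mathbb R^M$, so it is enough to work in a cube $[-R,R]^M$.

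The letter $C$ denotes finite constants that may change from line to line. They depend only on $D,L,H,R$ and the bounds on $\boldsymbol e$ and $\boldsymbol p$.

## 3 Layer Norm with $\epsilon\ge0$

The case of interest is $\epsilon=0$, but one argument covers all $\epsilon\ge0$. This section states its steps, and App. A contains the complete proofs.

**A layer costs one normalizer.** We first compare the activations on two strings. The bound involves the normalizer of only one of them, so it can be applied to all neighbors of a string at once.

**Lemma 3.1.** *Let $\boldsymbol\theta\in[-R,R]^M$ and $\mathbf x,\mathbf x'\in\{0,1\}^N$, and put $\delta_n^\ell=\|\boldsymbol y_n^\ell(\mathbf x)-\boldsymbol y_n^\ell(\mathbf x')\|$. Whenever $z_n^\ell(\mathbf x)<\infty$,*
$$\delta_n^\ell\le C\,z_n^\ell(\mathbf x)\Big(\delta_n^{\ell-1}+\frac1{N+1}\sum_{m=1}^{N+1}\delta_m^{\ell-1}\Big).\tag{3}$$

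**A random bias gives the normalizer a bounded moment.** The normalizer is large only near the line $\mathbb R\boldsymbol 1$. For $D\ge3$, this line has codimension at least two.

**Lemma 3.2.** *Let $D\ge3$ and $\boldsymbol\phi\sim\mathrm{Unif}([-R,R]^D)$. Then $\mathbb E\big[z(\boldsymbol v+\boldsymbol\phi)^{3/2}\big]\le C$ for every $\boldsymbol v\in\mathbb R^D$.*

**The largest influence is of order $1/N$.** The bracket in (3) does not depend on $\boldsymbol\phi_2^\ell$. Hence Lem. 3.2 removes one normalizer at each step of an induction over the layers.

**Lemma 3.3.** *Let $D\ge3$ and $\boldsymbol\theta\sim\mathrm{Unif}([-R,R]^M)$. For all $N\ge2$ and $\mathbf x\in\{0,1\}^N$,*
$$\mathbb E\big[\Lambda(\mathbf x)^{3/2}\big]\le CN^{-3/2}.$$

**Almost all strings have sensitivity zero.** Averaging over $\mathbf x$ and summing over $N$ gives the main result.

**Theorem 3.4.** *Let $D\ge3$, and let $L$, $H$ and $\epsilon\ge0$ be arbitrary. For Lebesgue-almost every $\boldsymbol\theta\in\mathbb R^M$ and every $\xi>0$, there are $(1-o(1))2^N$ strings $\mathbf x\in\{0,1\}^N$ with $\Lambda(\mathbf x)<2\xi$, and hence with sensitivity zero.*

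*In particular, let $\boldsymbol\theta\sim\mathrm{Unif}(\Theta)$. With probability $1$, for all sufficiently large $N$ and all $0\le k\le N$, at least*
$$\frac1{k+1}N^{\frac{D-1}{2L}-4}$$
*strings have sensitivity at most $N-k$, and at least $N^{\frac{D-1}{2L}-5}$ strings have sensitivity zero.*

The second part is Thm. 4.5 of Kövér et al. Their statement does not display a condition on the width, but its proof chooses an exponent in $(2L/(D-1),1)$ and so needs $D\ge2L+2\ge4$. Our condition $D\ge3$ cannot be weakened when $\epsilon=0$. For $D=1$, their layer norm always divides by zero, and for $D=2$ the statement is false (App. B).

## 4 Implications

**Exponential scaling.** Kövér et al. (§7) ask whether the number of sensitivity-zero strings grows exponentially. Thm. 3.4 shows that it does, and that their proportion tends to one.

**Other initializations.** The exceptional set in Thm. 3.4 is Lebesgue-null, so the theorem holds for every distribution of $\boldsymbol\theta$ with a density. This includes all nondegenerate Gaussians. The original paper treats Gaussians of small variance by a separate argument.

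**MAJORITY and other non-constant functions.** We can also apply Lem. 3.3 to one chosen string of each length.

**Corollary 4.1.** *Let $D\ge3$, and fix functions $f_N:\{0,1\}^N\to\{0,1\}$. For almost every $\boldsymbol\theta$ and every $\xi>0$, the transformer recognizes only finitely many of the non-constant $f_N$.*

*Proof.* For each non-constant $f_N$ with $N\ge2$, choose a string $\mathbf x_N$ on which it has positive sensitivity. By Lem. 3.3, $\sum_N\Lambda(\mathbf x_N)^{3/2}$ has finite expectation on every cube, so it is finite almost everywhere. Each recognized $f_N$ contributes at least $(2\xi)^{3/2}$ to this sum. ∎

This recovers the conclusions of Kövér et al. for PARITY, sparse parities and dictators. It also shows that the parameters recognizing MAJORITY at all lengths with a positive margin form a null set. Their Conj. 5.5 therefore fails for every $D\ge3$.

## 5 Discussion

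**Why is the proof shorter?** Attention averages over positions, and the triangle inequality bounds the $L^{3/2}$ norm of an average without any independence between its terms. A few large normalizers are therefore harmless. Taking their maximum loses a power of $N$ in each layer, which forces the original proof to balance width against depth. For $D>6L+1$, our final averaging step would also extract the exponential count from Lem. 4.4 of Kövér et al. The moment induction removes the need for that lemma and the estimates behind it.

**Why the exponent $3/2$?** The sum over lengths needs an exponent above $1$, and Lem. 3.2 needs one below $D-1$. Any exponent in between works.

**What about undecided strings?** One could also count flips between a decided and an undecided string. Such a flip requires $T(\mathbf x)$ to lie within $\Lambda(\mathbf x)$ of $\xi$ or $-\xi$. Since $\Lambda(\mathbf x)$ does not depend on $\omega$, this has probability at most $2\,\mathbb E[\Lambda(\mathbf x)]/R=O(1/N)$ on the cube. This is a bound at each length, and we make no almost-sure claim for this other notion of sensitivity.

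## 6 Conclusion

The theorem of Kövér et al. follows from the usual stability argument for soft attention and the local integrability of $\|\boldsymbol u\|^{-3/2}$ in two or more dimensions. For almost all parameters, layer norm amplifies a single bit flip to a fixed margin on only a vanishing fraction of long inputs.

## A Proof of Thm. 3.4

### A.1 A layer costs one normalizer

*Proof of Lem. 3.1.* All activations lie in a fixed closed ball $B$, because the inputs are bounded and $\|\mathrm{LN}(\cdot)\|\le\sqrt D$. Let $b$ denote the bracket in (3).

Fix a head, drop the superscripts, and put $g(\boldsymbol u,\boldsymbol v)=\exp((\boldsymbol K\boldsymbol v)^\top\boldsymbol Q\boldsymbol u)$. The head output is a quotient of two averages:
$$\boldsymbol c_n=\frac{\frac1{N+1}\sum_m g(\boldsymbol y_n,\boldsymbol y_m)\,\boldsymbol V\boldsymbol y_m}{\frac1{N+1}\sum_m g(\boldsymbol y_n,\boldsymbol y_m)}.$$
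By smoothness and compactness, $g(\boldsymbol u,\boldsymbol v)$ and $g(\boldsymbol u,\boldsymbol v)\boldsymbol V\boldsymbol v$ are bounded and Lipschitz on $B\times B$, and $g\ge1/C$ there, uniformly over the parameter cube. Replacing $\mathbf x$ by $\mathbf x'$ thus changes the $m$-th term of each average by at most $C(\delta_n^{\ell-1}+\delta_m^{\ell-1})$. Each average changes by at most $Cb$, and so does their quotient. The MLP is uniformly Lipschitz and the residual term changes by $\delta_n^{\ell-1}\le b$. Hence
$$\|\boldsymbol d_n^\ell(\mathbf x)-\boldsymbol d_n^\ell(\mathbf x')\|\le Cb.$$

Call these two vectors $\boldsymbol d$ and $\boldsymbol d'$, and put $s=1/z(\boldsymbol d)>0$ and $s'=1/z(\boldsymbol d')\ge0$. Then
$$s\,\big(\mathrm{LN}(\boldsymbol d)-\mathrm{LN}(\boldsymbol d')\big)=\boldsymbol P(\boldsymbol d-\boldsymbol d')+(s'-s)\,\mathrm{LN}(\boldsymbol d').$$
Since $s$ is the Euclidean norm of $(\boldsymbol P\boldsymbol d/\sqrt D,\sqrt\epsilon)$, and likewise for $s'$, we have $|s'-s|\le\|\boldsymbol d-\boldsymbol d'\|/\sqrt D$. Each term on the right therefore has norm at most $\|\boldsymbol d-\boldsymbol d'\|$, and
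$$\delta_n^\ell\le2\,z(\boldsymbol d)\,\|\boldsymbol d-\boldsymbol d'\|\le C\,z_n^\ell(\mathbf x)\,b.\qquad∎$$

### A.2 A random bias gives the normalizer a bounded moment

*Proof of Lem. 3.2.* A line parallel to $\boldsymbol 1$ meets the cube $\boldsymbol v+[-R,R]^D$ in a segment of length at most $2R\sqrt D$. So $\boldsymbol P(\boldsymbol v+\boldsymbol\phi)$ has a density on $U$ bounded by $A=2R\sqrt D/(2R)^D$, and
$$\mathbb E\big[\|\boldsymbol P(\boldsymbol v+\boldsymbol\phi)\|^{-3/2}\big]\le1+A\int_{\boldsymbol u\in U,\ \|\boldsymbol u\|\le1}\|\boldsymbol u\|^{-3/2}\,d\boldsymbol u.$$
The integral is finite because $\dim U=D-1>3/2$. Finally, $z(\boldsymbol v+\boldsymbol\phi)\le\sqrt D/\|\boldsymbol P(\boldsymbol v+\boldsymbol\phi)\|$. ∎

### A.3 The largest influence is of order $1/N$

*Proof of Lem. 3.3.* Fix $\mathbf x$. The largest effect on position $n$ of a flip elsewhere is
$$\Delta_n^\ell=\max_{i\in[N]\setminus\{n\}}\|\boldsymbol y_n^\ell(\mathbf x)-\boldsymbol y_n^\ell(\mathbf x^{\oplus i})\|.$$
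Apply (3) with $\mathbf x'=\mathbf x^{\oplus i}$ and $i\ne n$. We have $\delta_m^{\ell-1}\le\Delta_m^{\ell-1}$ for $m\ne i$, while $\delta_i^{\ell-1}$ is at most the diameter of $B$. Whenever $z_n^\ell(\mathbf x)$ is finite, maximizing over $i$ gives
$$\Delta_n^\ell\le C\,z_n^\ell(\mathbf x)\,G,\qquad G=\Delta_n^{\ell-1}+\frac1{N+1}\sum_{m=1}^{N+1}\Delta_m^{\ell-1}+\frac1N.$$

Condition on all parameters except $\boldsymbol\phi_2^\ell$. This fixes $G$, which involves only earlier layers. By (2), $\boldsymbol d_n^\ell(\mathbf x)$ is then a fixed vector plus the uniform vector $\boldsymbol\phi_2^\ell$. Lem. 3.2 shows that $z_n^\ell(\mathbf x)$ is almost surely finite and that
$$\mathbb E\big[(\Delta_n^\ell)^{3/2}\big]\le C\,\mathbb E\big[G^{3/2}\big].$$
The triangle inequality for the norm $\|X\|_{L^{3/2}}=(\mathbb E|X|^{3/2})^{2/3}$ now yields
$$\max_n\|\Delta_n^\ell\|_{L^{3/2}}\le C\Big(2\max_n\|\Delta_n^{\ell-1}\|_{L^{3/2}}+\frac1N\Big).$$
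Since $\Delta_n^0=0$ for all $n$, induction gives $\|\Delta_{N+1}^L\|_{L^{3/2}}\le C/N$. The EOS position is never flipped, so $\Lambda(\mathbf x)\le\|\boldsymbol w\|\,\Delta_{N+1}^L\le R\sqrt D\,\Delta_{N+1}^L$. ∎

### A.4 Almost all strings have sensitivity zero

*Proof of Thm. 3.4.* Put
$$S_N=2^{-N}\sum_{\mathbf x\in\{0,1\}^N}\Lambda(\mathbf x)^{3/2}.$$
On each cube, Lem. 3.3 gives $\mathbb E\sum_{N\ge2}S_N\le C\sum_{N\ge2}N^{-3/2}<\infty$. Hence $S_N\to0$ almost everywhere on the cube. Taking $R=1,2,\dots$ gives the same almost everywhere on $\mathbb R^M$. For every $\xi>0$, the fraction of strings with $\Lambda(\mathbf x)\ge2\xi$ is at most $(2\xi)^{-3/2}S_N$, which proves the first part.

A Lebesgue-null set has probability zero under $\mathrm{Unif}(\Theta)$. So almost surely, at least $2^{N-1}$ strings have sensitivity zero for all large $N$. These strings have sensitivity at most $N-k$ for every $0\le k\le N$, and $2^{N-1}$ eventually exceeds $N^{(D-1)/(2L)-4}$. This proves the second part. ∎

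## B The Theorem Fails for $D=2$

This appendix only justifies the condition $D\ge3$ and is not used in the proof.

**Proposition B.1.** *Let $D=L=2$, $H=1$, $\epsilon=0$ and $\xi>0$. There are bounded $\boldsymbol e,\boldsymbol p$ and a closed ball $\Theta$ of positive radius such that every $\boldsymbol\theta\in\Theta$ recognizes FIRST at infinitely many lengths. At those lengths, no string has sensitivity zero.*

*Proof.* Let $\boldsymbol u=(1,-1)^\top$, so that $\mathrm{LN}(\boldsymbol v)=\operatorname{sign}(v_1-v_2)\,\boldsymbol u$. Choose signs $\sigma_2,\sigma_3,\dots$ whose running proportion of plus signs has lower limit $0$ and upper limit $1$. Set
$$\boldsymbol e(0)=-\boldsymbol u,\quad \boldsymbol e(1)=\boldsymbol u,\quad \boldsymbol e(\mathrm{EOS})=3\boldsymbol u,\quad \boldsymbol p(1)=\boldsymbol 0,\quad \boldsymbol p(n)=2\sigma_n\boldsymbol u\ \ (n\ge2).$$
At the center of $\Theta$, all first-layer parameters vanish. The second layer and the read-out have
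$$\boldsymbol K=\boldsymbol Q=\boldsymbol 0,\quad \boldsymbol V=3\boldsymbol I,\quad \boldsymbol W_1=\boldsymbol W_2=\boldsymbol I,\quad \boldsymbol\phi_1=4\cdot\boldsymbol 1,\quad \boldsymbol\phi_2=\boldsymbol 0,\quad \boldsymbol w=\xi\boldsymbol u,\quad\omega=0.$$
We take the radius sufficiently small, independently of $N$.

The output of the first MLP is then uniformly small, so
$$\boldsymbol y_1^1=(2x_1-1)\boldsymbol u,\qquad \boldsymbol y_n^1=\sigma_n\boldsymbol u\ \ (2\le n\le N),\qquad \boldsymbol y_{N+1}^1=\boldsymbol u.$$
The fraction of positions carrying $+\boldsymbol u$ is $r=(m_N+x_1)/(N+1)$, where $m_N=1+\#\{2\le n\le N:\sigma_n=1\}$.

In the second layer, EOS gives these positions the total weight
$$t=\frac{re^a}{re^a+(1-r)e^{-a}},\qquad a=(\boldsymbol K\boldsymbol u)^\top\boldsymbol Q\boldsymbol u.$$
The map $r\mapsto t$ is an increasing bijection of $[0,1]$, and the head output is $(2t-1)\boldsymbol V\boldsymbol u$. Both ReLUs are active for all $t\in[0,1]$. The difference of the two coordinates of $\boldsymbol d_{N+1}^2$ is therefore an affine function of $t$ that depends only on $\boldsymbol\theta$ and is close to $12t-4$. Hence there is $r^*\in(0,1)$, independent of $N$, such that $T\ge\xi$ for $r>r^*$ and $T\le-\xi$ for $r<r^*$. The transformer thus recognizes FIRST whenever
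$$r^*\in I_N=\Big(\frac{m_N}{N+1},\frac{m_N+1}{N+1}\Big).$$

The point $(m_N+1)/(N+2)$ lies in $I_N$ and is an endpoint of $I_{N+1}$, so consecutive intervals overlap. For every $N_0$, the union $\bigcup_{N\ge N_0}I_N$ is therefore an interval, and by the choice of signs it equals $(0,1)$. Hence $r^*\in I_N$ for infinitely many $N$. ∎
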